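# What High-Order CP Pooling Can Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The CP layer of Hua, Rabusseau and Tang pools a neighborhood by applying one shared affine map to every node, multiplying the results, and applying a non-linearity. It computes every permutation-invariant multilinear polynomial. We ask what else it can approximate when its rank and weights are unrestricted. We show that its function space is the closure of the polynomial solutions of two linear second-order differential equations, one for each pair of nodes and one for each triple. A real-analytic target is approximable if and only if it solves these equations. In particular, the layer is not universal on three or more nodes, for any activation function. It approximates the maximum, the median and the variance, but not softmax pooling. Its error on the standard deviation is bounded below by an absolute constant. Finally, for $k$ nodes with $F$ features, we determine up to a factor $1+1/F$ how many channels a later unit must combine to restore universality. The number is exactly $\lceil k/2\rceil$ when $F=1$ and exactly $k$ when $F\ge k$.

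## 1 Introduction

A graph neural network (GNN) summarizes each neighborhood with a permutation-invariant pooling function. Sum, mean and max are the usual choices. Principal neighbourhood aggregation (PNA) [3] combines the mean, maximum, minimum and standard deviation, and DeeperGCN [8] uses softmax and power means.

Hua, Rabusseau and Tang [5] learn the pooling function instead. Their CP layer, named after the CANDECOMP/PARAFAC tensor decomposition, is the building block of the tensorized GNN (tGNN). Before the output activation, each of its coordinates has the form

$$
f(\mathbf x_1,\dots,\mathbf x_k)=\sum_{r=1}^R m_r\,\sigma\Big(\prod_{j=1}^k(\mathbf w_r^\top\mathbf x_j+b_r)\Big). \tag{1}
$$

They prove that linear $\sigma$ gives every permutation-invariant multilinear polynomial. In practice they use $\sigma=\tanh$. Their Figure 3 places the resulting "CP function space" between the multilinear polynomials and all permutation-invariant functions, and their discussion calls the layer a universal approximator.

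This raises the question of what the CP function space is. Eq. (1) resembles a network with one hidden layer, so one might expect universality. Indeed, universality would hold if each node had its own weights. The issue is how much is lost by sharing them.

In this paper, we show that sharing imposes linear differential equations that hold at every rank and survive uniform limits. For analytic targets, these equations are the only obstruction.

**Summary of Contributions** We describe the CP function space by differential equations and an explicit polynomial basis (Theorem 1). We prove that it contains every order statistic (Theorem 2). We show that several aggregators used by the baselines of [5] lie outside it, and remain out of reach when the ReLU and the sum branch of tGNN are added (Theorem 3). Lastly, we show that a subsequent hidden layer restores universality only if its units combine a number of channels proportional to the neighborhood size (Theorem 4).

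## 2 Preliminaries

### 2.1 Notation

Node features lie in a compact convex set $K\subset\mathbb R^F$ with non-empty interior. The number of nodes $k$ is fixed, and $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)\in K^k$. When $F=1$ we write $t_j$ for $\mathbf x_j$.

A function is *symmetric* if it is invariant under permutations of the nodes. Closures and distances refer to the uniform norm on $K^k$. A class is *universal* if it is dense in the continuous symmetric functions. Outputs are scalar, since coordinates can be treated separately.

We use multi-index notation, and $[\mathbf w^\alpha]Q$ is the coefficient of $\mathbf w^\alpha$ in $Q$. A *weak solution* of a linear differential equation is a continuous function that solves it in the sense of distributions on the interior of $K^k$. Uniform limits of weak solutions are weak solutions.

### 2.2 CP Layers

For an affine function $\ell(\mathbf y)=\mathbf w^\top\mathbf y+b$, the corresponding *channel* is $p_\ell(\mathbf x)=\prod_j\ell(\mathbf x_j)$.

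**Definition 1** (CP function space). The space $\mathcal C$ is the closed linear span of the functions $g(p_\ell)$, over all affine $\ell$ and all continuous $g:\mathbb R\to\mathbb R$.

Thus $\mathcal C$ contains every layer of the form (1), even if each channel has its own activation. The full layer of [5] adds an output ReLU and a sum branch. We call a *tGNN layer* any function

$$
\operatorname{ReLU}(f(\mathbf x))+h(\mathbf x_1+\dots+\mathbf x_k), \tag{2}
$$

where $f$ has the form (1), and $\sigma$ and $h$ are continuous.

### 2.3 Two Facts from Analysis

By the Hahn–Banach and Riesz theorems, a continuous $f$ belongs to $\mathcal C$ if and only if $\int f\,d\mu=0$ for every finite signed measure $\mu$ on $K^k$ that annihilates $\mathcal C$.

We also use the logarithmic integral theorem [7, Chapter III]. If $A$ is bounded and holomorphic on $\operatorname{Re}s>0$ and is not identically zero, then

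$$
\int_{\mathbb R}\frac{\log|A(1+i\tau)|}{1+\tau^2}\,d\tau>-\infty. \tag{3}
$$

## 3 Meaning of the Interaction Equations

The interaction between nodes $i$ and $j$ is measured by the mixed Hessian

$$
\mathbf H_{ij}=\Big(\frac{\partial^2f}{\partial x_{ia}\,\partial x_{jb}}\Big)_{a,b=1}^F .
$$

**Definition 2** (Interaction equations). A function $f$ is a *solution* if, for all distinct $i,j$ and all distinct $i,j,l$ respectively,

$$
\mathbf H_{ij}=\mathbf H_{ij}^\top, \tag{J}
$$

$$
\mathbf H_{ij}(\mathbf x_i-\mathbf x_j)+\mathbf H_{jl}(\mathbf x_j-\mathbf x_l)+\mathbf H_{li}(\mathbf x_l-\mathbf x_i)=\mathbf 0. \tag{T}
$$

The equations (J) are John's equations [6]. They reflect the fact that a channel sees all nodes through the same projection, and they are vacuous when $F=1$.

The triangle equations (T) come from the product. For $F=1$, they say that $(t_i-t_j)\,\partial_i\partial_jf$ sums to zero around every triangle of nodes. Hence the $k-1$ interactions involving one node determine all $\binom k2$ pairwise interactions, wherever the $t_j$ are distinct.

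For computations with $F=1$, put

$$
D=\sum_{\rm cyc}(t_1-t_2)\,\partial_1\partial_2,\qquad V=(t_1-t_2)(t_1-t_3)(t_2-t_3),
$$

where the sum runs over cyclic shifts of $(1,2,3)$. For symmetric $f$, (T) reads $Df=0$. We will use the identities

$$
\sum_{\rm cyc}(t_1-t_2)\,t_1t_2=\sum_{\rm cyc}(t_1-t_2)\,t_3^2=V. \tag{4}
$$

For example, $\sum_jt_j^4$ and $(\sum_jt_j)^4$ are solutions. For $k\geq 3$, the function $(\sum_jt_j^2)^2$ is not, because $D$ maps it to $8V$.

## 4 The CP Function Space

### 4.1 Motivation and Method

Consider one unit $f=g(p)$, with $p=p_\ell$ and $g\in C^2$. Let $q_i$ be the product $p$ with its $i$-th factor omitted, and let $q_{ij}$ omit two factors. Since $q_iq_j=p\,q_{ij}$, we have

$$
\mathbf H_{ij}=\big(p\,g''(p)+g'(p)\big)\,q_{ij}\,\mathbf w\mathbf w^\top .
$$

This matrix is symmetric. Moreover, $q_{ij}\,\mathbf w^\top(\mathbf x_i-\mathbf x_j)=q_j-q_i$, so

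$$
\mathbf H_{ij}(\mathbf x_i-\mathbf x_j)=\big(p\,g''(p)+g'(p)\big)\,(q_j-q_i)\,\mathbf w. \tag{5}
$$

The right side sums to zero around a triangle. Every unit is therefore a solution, whatever its weights and activation.

In the other direction, expanding a channel around $\mathbf w=\mathbf 0$ produces the polynomials

$$
P_{n,\alpha}(\mathbf x)=[\mathbf w^\alpha]\Big(\prod_{j=1}^k(1+\mathbf w^\top\mathbf x_j)-1\Big)^n .
$$

Each $P_{n,\alpha}$ is homogeneous of degree $|\alpha|$, and it vanishes unless $|\alpha|/k\le n\le|\alpha|$. The main algebraic step is to show that these polynomials span all symmetric polynomial solutions.

### 4.2 Theoretical Analysis

Our first theorem describes $\mathcal C$. All proofs are in the appendices.

**Theorem 1.**

1. *The polynomials $P_{n,\alpha}$ with $|\alpha|/k\le n\le|\alpha|$ form a basis of the symmetric polynomial solutions of (J) and (T). Their closed span is $\mathcal C$.*
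2. *The layers (1) with $\sigma=\tanh$ are dense in $\mathcal C$.*
3. *Every function in $\mathcal C$ is a weak solution of (J) and (T).*
4. *A symmetric function that is real-analytic on a neighborhood of $K^k$ belongs to $\mathcal C$ if and only if it solves (J) and (T).*

No activation can therefore improve on $\tanh$. The symmetric solutions that are homogeneous polynomials of degree $m$ form a space of dimension

$$
\big(m-\lceil m/k\rceil+1\big)\binom{m+F-1}{F-1}.
$$

Up to degree $m$, this gives $O(m^{F+1})$ dimensions, uniformly in $k$. The symmetric polynomials of degree at most $m$ have dimension of order $m^{kF}$.

**Corollary 1.** *The space $\mathcal C$ is universal if and only if $k=1$ or $(k,F)=(2,1)$.*

Max pooling is not analytic, so part 4 does not decide whether it lies in $\mathcal C$. Its standard smooth approximations do not help, since they violate (T), as Theorem 3 will show. Nevertheless, it is approximable.

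**Theorem 2.** *Fix $\mathbf w\in\mathbb R^F$, and let $y_{(1)}\ge\dots\ge y_{(k)}$ be the numbers $\mathbf w^\top\mathbf x_j$ in sorted order. Then $\varphi(y_{(r)})\in\mathcal C$ for every $r$ and every continuous $\varphi$.*

This covers the coordinate-wise maximum, minimum and median, as well as trimmed means. By Theorem 1 and polynomial approximation, $\mathcal C$ also contains $\sum_j\varphi(\mathbf x_j)$ and $h(\sum_j\mathbf x_j)$ for all continuous $\varphi$ and $h$. In particular, it contains the variance. The next theorem shows that it does not contain the square root of the variance.

**Theorem 3.** *Let $k\ge3$, $F=1$ and $K=[0,1]$. Let $\bar t$ be the mean of the $t_j$, let $\beta\ne0$, and let $a>0$ with $a\ne1$. None of the functions*

$$
\sqrt{\frac1k\sum_j(t_j-\bar t)^2},\qquad \log\sum_je^{\beta t_j},\qquad \frac{\sum_jt_je^{\beta t_j}}{\sum_je^{\beta t_j}},\qquad \Big(\frac1k\sum_jt_j^a\Big)^{1/a}
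$$

*belongs to $\mathcal C$, and none is a uniform limit of tGNN layers (2). The distance from the standard deviation to $\mathcal C$ is at least a constant $c>0$ that does not depend on $k$.*

The same conclusions hold for coordinate-wise pooling on $[0,1]^F$, by fixing all coordinates but one. Thus the CP layer can replace three of the four aggregators of PNA, but not the fourth.

These results concern a single layer. If the ReLU is followed by a linear readout, several channels interact inside each ReLU unit, and universality can return. It is natural to ask how many channels a unit needs.

**Definition 3** (Fan-in). Let $\mathcal C_q$ be the closed span of the functions $\rho(p_{\ell_1},\dots,p_{\ell_q})$, over all affine $\ell_1,\dots,\ell_q$ and all continuous $\rho:\mathbb R^q\to\mathbb R$. Let $q^*(k,F)$ be the least $q$ for which $\mathcal C_q$ is universal.

We have $\mathcal C_1=\mathcal C$. By the usual universal approximation theorem, $\mathcal C_q$ is the closure of the networks made of $\tanh$ channels, ReLU units with biases that each read at most $q$ channels, and a linear readout. The total numbers of channels and units are unrestricted.

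**Theorem 4.** *For all $k$ and $F$,*

$$
\Big\lceil\frac{kF}{F+1}\Big\rceil\le q^*(k,F)\le k .
$$

*The lower bound is attained when $F=1$ and when $F\ge k$. That is, $q^*(k,1)=\lceil k/2\rceil$, and $q^*(k,F)=k$ for $F\ge k$.*

The node-level experiments of [5] use five sampled neighbors and 32 hidden features, which falls in the range $F\ge k$.

## 5 Related Work and Discussion

**Universal Approximation on Sets** Sum pooling is universal when placed between a sufficiently rich encoder and decoder [14, 15]. Later work bounds the latent dimension that this requires [13, 16]. Our obstruction holds at unbounded width. Filom, Kording and Farhoodi [4] derive non-linear differential equations for networks with a fixed architecture. Equations (J) and (T) are linear, which is why they survive arbitrary sums and limits.

**Tensor Methods** Cohen and Shashua [2] study how the choice of activation and pooling affects the universality of convolutional networks. Razin, Verbin and Cohen [10] bound separation ranks of GNNs with product aggregation. For the CP layer, the closest results are those of [5], which cover multilinear targets and a separation from linear sum pooling. We know of no earlier description of its non-linear function space.

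**Ridge Functions** Vostrecov and Kreines [12] showed that ridge functions with directions in a given set are dense exactly when no non-zero homogeneous polynomial vanishes on that set. Lin and Pinkus [9] described their closure through polynomial solutions of constant-coefficient equations. Theorem 1 follows this model.

For $F=1$ there is a direct link, since a channel is an affine function of the elementary symmetric polynomials. The scalar polynomial arguments in Appendices A and D are instances of their theory in these coordinates. For $k,F\ge2$, the analogous coordinates range over a proper subvariety, so their description does not apply directly. Theorem 2 needs a different argument even for $F=1$.

**Hypergeometric Equations** For a fixed exponent $s$, the products $\prod_j(b-t_j)^s$ satisfy the classical Euler–Poisson equations [1]. In one dimension, (T) is what remains after eliminating $s$. Roots of a polynomial are also known to satisfy second-order equations in its coefficients [11], which is consistent with Theorem 2. The decay argument in Appendix B is the one behind Carlson's uniqueness theorem. The dimension count in Appendix D is a standard device in the theory of holonomic functions.

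## 6 Conclusion and Future Work

Sharing weights across nodes confines a CP layer to the solutions of (J) and (T). Among analytic targets it loses nothing else, and it also reaches all order statistics. Recovering every symmetric function requires units that combine between $kF/(F+1)$ and $k$ channels.

Three questions remain open. We have not proved that every merely continuous symmetric weak solution belongs to $\mathcal C$. We do not know whether the lower bound of Theorem 4 is attained for $2\le F<k$. Finally, Theorem 2 is proved by duality and gives no bound on the rank needed for a given accuracy.

## A Proof of Theorem 1

We first classify the polynomial solutions for $F=1$. Let $e_1,\dots,e_k$ be the elementary symmetric polynomials in $t_1,\dots,t_k$, and put

$$
B_{n,m}(\mathbf t)=[z^m](e_1z+\dots+e_kz^k)^n .
$$

This is the part of degree $m$ of $(\prod_j(1+t_j)-1)^n$.

**Lemma 1.** *For $F=1$, the $B_{n,m}$ with $m/k\le n\le m$ form a basis of the symmetric polynomial solutions that are homogeneous of degree $m$.*

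*Proof.* These polynomials are solutions, by applying Eq. (5) to $(\prod_j(1+zt_j)-1)^n$ and extracting a coefficient in $z$. They are non-zero and have distinct degrees $n$ in $e_1,\dots,e_k$, so they are linearly independent.

Conversely, let $h=G(e_1,\dots,e_k)$ be a solution that is homogeneous of degree $m$. Write

$$
p(z)=\prod_j(z+t_j)=z^k+\sum_{a=1}^ke_az^{k-a},\qquad q_i=\frac{p}{z+t_i},\qquad q_{ij}=\frac{p}{(z+t_i)(z+t_j)} .
$$

Identify the coordinate direction of $e_a$ with $z^{k-a}$. The gradient of $G$ at a given point is then a linear form $L$ on polynomials of degree less than $k$. Its Hessian is a symmetric bilinear form $Q$ on the same space. For $i\neq j$, the chain rule gives

$$
\partial_i\partial_jh=Q(q_i,q_j)+L(q_{ij}).
$$

Since $(t_i-t_j)q_{ij}=q_j-q_i$, the terms involving $L$ cancel in (T). What remains is

$$
(t_i-t_j)Q(q_i,q_j)+(t_j-t_l)Q(q_j,q_l)+(t_l-t_i)Q(q_l,q_i)=0. \tag{6}
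$$

Suppose that the $t_j$ are distinct, so that $q_1,\dots,q_k$ is a basis. A symmetric form satisfying (6) is determined by the $2k-1$ numbers $Q(q_i,q_i)$ for $1\le i\le k$ and $Q(q_1,q_j)$ for $2\le j\le k$.

On the other hand, let $\Lambda$ be any linear form on polynomials of degree at most $2k-2$. The form $(u,v)\mapsto\Lambda(uv)$ satisfies (6), because $(t_i-t_j)q_iq_j=p\,(q_j-q_i)$. These forms already make up a space of dimension $2k-1$, so $Q$ is one of them.

It follows that

$$
\frac{\partial^2G}{\partial e_a\partial e_b}=\frac{\partial^2G}{\partial e_c\partial e_d}\qquad\text{whenever }a+b=c+d .
$$

These identities hold on a non-empty open set of values of $(e_1,\dots,e_k)$, and hence identically.

Consider a derivative $\partial_{e_{a_1}}\cdots\partial_{e_{a_n}}G$. Two indices that differ by at least two can be moved one step toward each other without changing the derivative. Repeating this leads to the unique multiset of $n$ indices with the same sum whose entries differ by at most one. So the derivative depends only on $n$ and $a_1+\dots+a_n$. Taylor's formula and the homogeneity of $h$ now give constants $c_n$ with

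$$
G=\sum_n\frac{c_n}{n!}\sum_{a_1+\dots+a_n=m}e_{a_1}\cdots e_{a_n}=\sum_n\frac{c_n}{n!}B_{n,m}.\qquad\square
$$

**Lemma 2.** *For every $F$, the $P_{n,\alpha}$ with $|\alpha|/k\le n\le|\alpha|$ form a basis of the symmetric polynomial solutions.*

*Proof.* They are solutions by Section 4.1. The operators in (J) and (T) are homogeneous, so each homogeneous part of a solution is a solution. Let $f$ be a symmetric solution that is homogeneous of degree $m$.

By (J), the constant $\partial_{x_{i_1a_1}}\cdots\partial_{x_{i_ma_m}}f$ is unchanged when two of the feature indices $a_1,\dots,a_m$ are exchanged. It therefore depends only on the multiplicities $\alpha\in\mathbb N^F$ of the feature indices and $\gamma\in\mathbb N^k$ of the node indices. Call it $c_{\alpha,\gamma}$, and put

$$
h_\alpha(\mathbf t)=\sum_{|\gamma|=m}c_{\alpha,\gamma}\frac{\mathbf t^\gamma}{\gamma!}.
$$

Taylor's formula and the multinomial theorem give

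$$
f(\mathbf x)=\sum_{|\alpha|=m}[\mathbf w^\alpha]\,h_\alpha(\mathbf w^\top\mathbf x_1,\dots,\mathbf w^\top\mathbf x_k). \tag{7}
$$

Placing all nodes on a line through the origin, we obtain

$$
f(t_1\mathbf v,\dots,t_k\mathbf v)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,\mathbf v^\alpha h_\alpha(\mathbf t).
$$

For every $\mathbf v$, the left side is symmetric in $\mathbf t$. It also solves the scalar equation (T), as one sees by multiplying (T) on the left by $\mathbf v^\top$. Comparing coefficients in $\mathbf v$ shows that each $h_\alpha$ is a symmetric scalar solution. By Lemma 1, it is a combination of the $B_{n,m}$. Eq. (7) then expresses $f$ as a combination of the $P_{n,\alpha}$.

Finally, for $|\alpha|=m$ we have

$$
P_{n,\alpha}(t_1\mathbf v,\dots,t_k\mathbf v)=\frac{m!}{\alpha!}\mathbf v^\alpha B_{n,m}(\mathbf t),
$$

which proves linear independence. $\square$

We can now prove the theorem.

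*Proof of Theorem 1.* Let $\mathcal P$ be the closed span of the $P_{n,\alpha}$. Let $\mathcal C_{\tanh}\subseteq\mathcal C$ be the closure of the layers (1) with $\sigma=\tanh$.

*Parts 1 and 2.* If $\ell$ has a non-zero constant term, then $p_\ell$ is a multiple of some $\prod_j(1+\mathbf w^\top\mathbf x_j)$. All its powers therefore lie in $\mathcal P$. By continuity this holds for every $\ell$, and the Weierstrass theorem gives $\mathcal C\subseteq\mathcal P$.

Next, $\tanh(\lambda p_\ell)\in\mathcal C_{\tanh}$ for every $\lambda>0$, since $\ell$ can be rescaled. All odd Taylor coefficients of $\tanh$ are non-zero. Subtracting lower terms, dividing by $\lambda^{2n+1}$ and letting $\lambda\to0$, we find by induction that $p_\ell^{2n+1}\in\mathcal C_{\tanh}$ for all $n$.

Take $\ell(\mathbf y)=1+\mathbf w^\top\mathbf y$ with $\mathbf w$ small. Then $p_\ell$ takes values in a compact subinterval of $(0,\infty)$, on which odd polynomials are dense. Hence $(p_\ell-1)^n\in\mathcal C_{\tanh}$. This is a polynomial in $\mathbf w$, so its coefficients $P_{n,\alpha}$ are linear combinations of its values at finitely many small $\mathbf w$. Thus $\mathcal P\subseteq\mathcal C_{\tanh}$, and the three spaces coincide. Lemma 2 completes both parts.

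*Part 3.* By part 1, every element of $\mathcal C$ is a uniform limit of polynomial solutions.

*Part 4.* Necessity is part 3. For sufficiency, note that the equations and the family of channels are invariant under a common translation of all nodes. We may therefore assume that $\mathbf 0$ is an interior point of $K$.

Let $f$ be a symmetric analytic solution. Its homogeneous Taylor components $f_m$ at the origin are symmetric polynomial solutions, so they lie in $\mathcal C$. Let $\mu$ annihilate $\mathcal C$, and put

$$
\phi(\lambda)=\int f(\lambda\mathbf x)\,d\mu(\mathbf x).
$$

The function $f$ extends holomorphically to a complex neighborhood of $K^k$. By convexity, $\lambda K^k\subseteq K^k$ for $0\le\lambda\le1$. Hence $\phi$ is analytic on a neighborhood of $[0,1]$. Its Taylor coefficients at $0$ are $\int f_m\,d\mu=0$. Therefore $\phi(1)=0$, and $f\in\mathcal C$. $\square$

*Proof of Corollary 1.* If $k=1$ or $(k,F)=(2,1)$, the equations are vacuous, so $\mathcal C$ contains all symmetric polynomials. If $k\ge3$, then $(\sum_jx_{j1}^2)^2$ violates (T). If $k=2$ and $F\ge2$, put $\delta=x_{11}x_{22}-x_{12}x_{21}$. The symmetric function $\delta^2$ violates (J), because

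$$
(\partial_{x_{11}}\partial_{x_{22}}-\partial_{x_{12}}\partial_{x_{21}})\,\delta^2=6\delta .\qquad\square
$$

## B Proof of Theorem 2

Constants belong to $\mathcal C$, so we may assume $\mathbf w\ne\mathbf 0$. Rescale $\mathbf w$ by a positive factor so that $I=\mathbf w^\top K=[b_0,b_1]$ has length one. Put $y_j=\mathbf w^\top\mathbf x_j$, and let $N_b(\mathbf x)$ be the number of indices $j$ with $y_j>b$.

The following lemma shows that a measure annihilating $\mathcal C$ cannot detect how many nodes lie above a threshold.

**Lemma 3.** *If $\mu$ annihilates $\mathcal C$, then for all but countably many $b\in I$ we have $\mu\{N_b=N\}=0$ for every $N$.*

*Proof.* Fix $s\in\mathbb C$ with $\operatorname{Re}s>0$. Using principal powers, define

$$
\Phi(b)=\int\prod_j(b-y_j)^s\,d\mu,\qquad b\in\mathbb C\setminus(-\infty,b_1].
$$

This function is holomorphic in $b$. For real $b>b_1$, the integrand is $p_\ell^s$, where $\ell(\mathbf y)=b-\mathbf w^\top\mathbf y$ is positive on $K$. Its real and imaginary parts lie in $\mathcal C$, so $\Phi(b)=0$. By the identity theorem, $\Phi$ vanishes identically.

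Now approach a point $b\in I$ from the upper half-plane. The $j$-th factor tends to $e^{i\pi s}|b-y_j|^s$ if $y_j>b$, and to $|b-y_j|^s$ otherwise. Bounded convergence gives

$$
\sum_{N=0}^ke^{i\pi sN}A_N(s)=0,\qquad\text{where}\quad A_N(s)=\int_{\{N_b=N\}}\prod_j|b-y_j|^s\,d\mu . \tag{8}
$$

Each $A_N$ is holomorphic on $\operatorname{Re}s>0$. Since $|b-y_j|\le1$, we also have $\sum_N|A_N(s)|\le\|\mu\|$.

Suppose that some $A_N$ is not identically zero, and let $N_0$ be the least such index. Dividing (8) by $e^{i\pi sN_0}$ yields

$$
|A_{N_0}(1+i\tau)|\le\|\mu\|\,e^{-\pi\tau}\qquad(\tau\ge0).
$$

This contradicts (3), because $\int_0^\infty\tau/(1+\tau^2)\,d\tau$ diverges and $A_{N_0}$ is bounded. Hence every $A_N$ vanishes.

Letting $s\downarrow0$ along the real axis gives

$$
\mu\{N_b=N\text{ and }y_j\ne b\text{ for all }j\}=0 .
$$

For each $j$, the disjoint sets $\{y_j=b\}$ have positive $|\mu|$-measure for at most countably many $b$. The lemma follows. $\square$

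*Proof of Theorem 2.* By uniform approximation, we may assume $\varphi\in C^1$. The inequality $y_{(r)}>b$ is equivalent to $N_b\ge r$, so

$$
\varphi(y_{(r)})=\varphi(b_0)+\int_I\varphi'(b)\,\mathbf 1\{N_b\ge r\}\,db .
$$

Let $\mu$ annihilate $\mathcal C$. Then it annihilates constants. By Fubini's theorem and Lemma 3, it also annihilates the integral term. Hence $\varphi(y_{(r)})\in\mathcal C$. $\square$

## C Proof of Theorem 3

We first extend the obstruction to the full tGNN layer.

**Lemma 4.** *If $f$ is a uniform limit of tGNN layers, then $f$ solves (J) and (T) on every open subset of the interior of $K^k$ on which it is $C^2$.*

*Proof.* Write $f=\lim f_n$ with $f_n=\operatorname{ReLU}(g_n)+h_n$. Here $g_n\in\mathcal C$, and $h_n$ is a continuous function of $\sum_j\mathbf x_j$.

A $C^2$ function that depends only on $\sum_j\mathbf x_j$ is a solution, because all its blocks $\mathbf H_{ij}$ equal one symmetric matrix. By polynomial approximation and Theorem 1, it follows that $h_n\in\mathcal C$.

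Suppose that $f$ is $C^2$ on an open ball $U$ and that one of the equations fails at every point of $U$. Then $f|_U$ does not depend only on the sum of the nodes. So there are $\mathbf x,\mathbf x'\in U$ with the same sum and with $f(\mathbf x)>f(\mathbf x')$.

For all large $n$, and all $\mathbf v$ in a fixed small neighborhood of the origin of $(\mathbb R^F)^k$, we then have

$$
f_n(\mathbf x+\mathbf v)>f_n(\mathbf x'+\mathbf v)\ge h_n(\mathbf x'+\mathbf v)=h_n(\mathbf x+\mathbf v).
$$

Thus the ReLU is active on a fixed neighborhood of $\mathbf x$, and $f_n=g_n+h_n$ there. Hence $f$ is a weak solution near $\mathbf x$. Being $C^2$, it is a classical solution there, which is a contradiction. $\square$

*Proof of Theorem 3.* By Theorem 1 and Lemma 4, the non-approximability claims follow once we show that $Df$ is non-zero somewhere in the open cube where $f$ is smooth.

*Standard deviation.* Put $d_j=t_j-\bar t$. Where $f>0$, we have $\partial_if=d_i/(kf)$, and for $i\ne j$,

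$$
\partial_i\partial_jf=-\frac1{k^2f}-\frac{d_id_j}{k^2f^3}.
$$

The first term cancels in the cyclic sum. Applying (4) to $d_1,d_2,d_3$ gives

$$
Df=-\frac{V}{k^2f^3}. \tag{9}
$$

*Log-sum-exp and softmax.* Put $Z=\sum_je^{\beta t_j}$. Then, by (4),

$$
D\log Z=-\frac{\beta^2e^{\beta(t_1+t_2+t_3)}}{Z^2}\sum_{\rm cyc}(t_1-t_2)e^{-\beta t_3}=-\frac{\beta^4}{2k^2}V+O(|\mathbf t|^4).
$$

Softmax pooling equals $\partial_\beta\log Z$, so the cubic Taylor term of its image under $D$ is $-2\beta^3V/k^2$. Both images are non-zero analytic functions on $\mathbb R^k$. They therefore cannot vanish on the open cube.

*Power means.* Here

$$
Df=\frac{1-a}{k^2}\,f^{1-2a}\,(t_1t_2t_3)^{a-1}\sum_{\rm cyc}(t_1-t_2)\,t_3^{1-a}.
$$

The cyclic sum vanishes identically only if $t\mapsto t^{1-a}$ is affine. This is excluded by $a\notin\{0,1\}$.

*The uniform lower bound.* Split the nodes into three groups whose sizes $n_1,n_2,n_3$ differ by at most one. Then $\theta_i=n_i/k\ge1/5$. For a symmetric function $g$, let $\tilde g(t_1,t_2,t_3)$ be its value when all nodes of group $i$ equal $t_i$. Put

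$$
D_\theta=\sum_{\rm cyc}\theta_3\,(t_1-t_2)\,\partial_1\partial_2 .
$$

For smooth $g$, the chain rule shows that $D_\theta\tilde g$ equals $n_1n_2n_3/k$ times the left side of (T), taken with one node from each group. By Theorem 1, it follows that $D_\theta\tilde g=0$ weakly for every $g\in\mathcal C$.

For the standard deviation $f$, Eq. (9) gives instead

$$
-D_\theta\tilde f=\frac{\theta_1\theta_2\theta_3\,V}{\tilde f^{\,3}}\ge\frac V{125}\qquad\text{on }\{1>t_1>t_2>t_3>0\}.
$$

Fix a non-zero smooth function $\psi\ge0$ with compact support in this region. Let $D_\theta^*$ be the formal adjoint of $D_\theta$. For every $g\in\mathcal C$,

$$
0<\frac1{125}\int\psi V\le\Big|\int(\tilde f-\tilde g)\,D_\theta^*\psi\Big|\le\|f-g\|_\infty\,\|D_\theta^*\psi\|_{L^1}.
$$

The last factor is bounded uniformly over $\theta\in[0,1]^3$. This gives a constant $c>0$ independent of $k$. $\square$

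## D Proof of Theorem 4

*Lower bound.* Suppose that $d=q(F+1)<kF$. For parameters $\theta=(m_r,\mathbf w_r)_{r\le q}\in\mathbb R^d$, put

$$
E_\theta(\mathbf x)=\exp\Big(\sum_{r=1}^qm_r\prod_{j=1}^k(1+\mathbf w_r^\top\mathbf x_j)\Big).
$$

On any compact subset of $\mathbb R^q$, exponentials of linear forms span a dense space of continuous functions. Every channel is a limit of multiples of channels with constant term one. Hence the $E_\theta$ span a dense subspace of $\mathcal C_q$.

For a multi-index $\gamma$ in the $kF$ input variables, $E_\theta^{-1}\partial^\gamma E_\theta$ is a polynomial in $(\mathbf x,\theta)$. Its degree in $\theta$ is at most $(k+1)|\gamma|$.

There are $\binom{n+kF}{kF}$ multi-indices with $|\gamma|\le n$. Over the field $\mathbb R(\mathbf x)$, the polynomials in $\theta$ of degree at most $(k+1)n$ form a space of dimension $\binom{(k+1)n+d}{d}$. Since $d<kF$, the first number exceeds the second for large $n$, so there is a linear dependence. Clearing denominators gives a non-zero operator

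$$
L=\sum_\gamma c_\gamma(\mathbf x)\,\partial^\gamma
$$

with polynomial coefficients such that $LE_\theta=0$ for all $\theta$. Every element of $\mathcal C_q$ is then a weak solution of $Lf=0$.

Choose an interior point of $K^k$ with distinct nodes at which some $c_\gamma$ is non-zero. A small ball around it is disjoint from its images under non-trivial node permutations. Choose a smooth function supported in this ball whose image under $L$ is non-zero at the center. Summing this function over all node permutations gives a symmetric function outside $\mathcal C_q$. Hence $q^*(k,F)\ge kF/(F+1)$.

*Upper bound.* The space $\mathcal C_k$ contains all products of at most $k$ elements of $\mathcal C$. For a polynomial $\varphi$, the function $\sum_j\varphi(\mathbf x_j)$ has vanishing mixed Hessians, so it lies in $\mathcal C$ by Theorem 1.

The symmetric polynomials are spanned by the functions

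$$
\sum_{\pi\in S_k}\prod_{i=1}^k\varphi_i(\mathbf x_{\pi(i)}),
$$

with each $\varphi_i$ a monomial. By inclusion–exclusion over set partitions of $\{1,\dots,k\}$, such a function is a linear combination of the products

$$
\prod_{B}\ \sum_{j=1}^k\ \prod_{i\in B}\varphi_i(\mathbf x_j),
$$

where $B$ runs over the blocks of a partition. Each product has at most $k$ factors, all in $\mathcal C$. Thus $q^*(k,F)\le k$. If $F\ge k$, then $kF/(F+1)>k-1$, and the two bounds agree.

*The case $F=1$.* Let $2q\ge k$. For real $m_r$ and $z_r$, we have

$$
\sum_{r=1}^qm_r\Big(\prod_j(z_r+t_j)-z_r^k\Big)=\sum_{a=1}^k\lambda_ae_a,\qquad\text{where}\quad\lambda_a=\sum_rm_rz_r^{k-a}.
$$

All powers of this function belong to $\mathcal C_q$.

Consider the map $(m,z)\mapsto\lambda$ at a point with distinct $z_r$ and non-zero $m_r$. A linear form annihilating the image of its differential corresponds to a polynomial of degree less than $k$ with a double root at every $z_r$. Since $2q\ge k$, that polynomial is zero. The differential is therefore onto, and the attainable $\lambda$ contain an open subset of $\mathbb R^k$.

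As $\lambda$ ranges over an open set, the powers $(\sum_a\lambda_ae_a)^n$ span all homogeneous polynomials of degree $n$ in $e_1,\dots,e_k$. Hence $\mathcal C_q$ contains every symmetric polynomial. Together with the lower bound, this gives $q^*(k,1)=\lceil k/2\rceil$. $\square$
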